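# The Exact Dimension Threshold for the Oracle Properties of Doubly Penalized Gaussian Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized Gaussian likelihood is a standard way to estimate the coefficients of a multiple response regression together with the inverse covariance matrix of its errors. Lee and Liu proved that, in fixed dimension, some local minimizer of their doubly penalized criterion has the oracle properties. We let the dimensions grow and study the global minimizer. Suppose that the $k$-th response has $s_k$ relevant predictors and that the $k$-th row of the inverse covariance matrix has $d_k$ nonzero entries. Under eigenvalue bounds and conditions on the penalty weights, the oracle properties hold if and only if $\sum_k(s_k+d_k)^2=o(n)$. The whole estimation error is then asymptotically Gaussian, in total variation for suitable weights. Under the weaker condition $\sum_k(s_k+d_k)=o(n)$, the global minimizer is still unique and selection consistent. It is also asymptotically normal after a deterministic shift, which affects only the inverse covariance matrix.

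**Keywords:** Adaptive LASSO; Diverging dimension; Global minimizer; Inverse covariance matrix; Multiple response; Oracle properties

## 1. Introduction

A sparse estimator should find the zero parameters, and it should estimate the others as if the zeros were known. These are the oracle properties of Fan and Li [7], which Zou [26] obtained for weighted $L_1$ penalties. In growing dimension, the usual conditions restrict the number of parameters. Fan and Peng [8] required its fifth power to be $o(n)$. For unpenalized exponential families, Portnoy [17] required its square to be $o(n)$. Anastasiou and Gaunt [1] gave explicit Wasserstein bounds for maximum likelihood estimators. However, such general results do not locate the point at which a given sequence of models loses asymptotic normality.

With several responses, both the coefficient matrix $B$ and the inverse error covariance matrix $C$ must be estimated. Rothman et al. [19] penalized both in a joint likelihood. Lee and Liu [13] added adaptive weights and called the result the doubly penalized maximum likelihood (DML) estimator. Their Theorem 3 gives the oracle properties of one local minimizer of this nonconvex criterion, with all dimensions fixed. The same framework is used in the recent work of Ham et al. [9].

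Several authors have allowed the dimensions to grow. Yin and Li [23] obtained rates and selection consistency for a local solution, and Chen and Gu [4] obtained rates for a thresholded gradient method. Sofer et al. [20] proved oracle properties for the regression coefficients of a two-stage procedure. Wang [22] proved asymptotic normality for one conditional regression at a time, and Chen et al. [5] did so for single entries of $C$. These results allow very large dimensions, but they do not give the joint oracle distribution of both matrices. Zhu [25] and Zhao and Feng [24] removed the nonconvexity by penalizing $BC$. However, this changes the sparsity assumption.

In this paper, we keep the DML criterion and strengthen Theorem 3 of [13] in three ways. First, we treat the global minimizer over all positive definite $C$. Second, we find the necessary and sufficient growth condition, $\sum_k(s_k+d_k)^2=o(n)$. When $s_k+d_k$ is bounded, it allows $o(n)$ nonzero parameters, compared with $o(\sqrt n)$ under a condition of Portnoy's type. Third, our Gaussian approximation covers the entire parameter vector. For the oracle estimator we find its exact order in total variation. To our knowledge, these results are new.

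Section 2 describes the estimator and Section 3 states the results. Section 4 treats computation, Section 5 gives examples, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2. Methodology

We observe $Y=XB^*+e$. Here $X$ is a deterministic $n\times p$ matrix with columns $x^j$, $B^*=(\beta^*_{jk})$ is $p\times m$, and the rows of $e$ are independent $N(0,\Sigma)$. Put $C^*=(c^*_{kl})=\Sigma^{-1}$. All these objects may depend on $n$.

Let $\mathcal A$ and $\mathcal C$ be the supports of $B^*$ and $C^*$. Let $s_k$ and $d_k\ge1$ count the nonzero entries in their $k$-th columns. Define
$$q=\sum_{k=1}^m(s_k+d_k),\qquad \Delta=\sum_{k=1}^m(s_k+d_k)^2,$$
so that $m\le q\le\Delta\le q^2$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $P_{\mathcal S}$ for the orthogonal projection onto a subspace $\mathcal S$.

A toy example of the Neyman–Scott type [15] shows why $\Delta$ matters. Let $\Sigma=I$ and $s_k=s=o(n)$, and suppose the supports are known. The maximum likelihood estimates of the $c^*_{kk}$ are independent copies of $n/\chi^2_{n-s}$. Their average has bias about $(s+2)/n$ and standard deviation about $\sqrt{2/(nm)}$. The ratio of the two is of order $\sqrt{\Delta/n}$.

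### 2.1. The Doubly Penalized Estimator

The criterion of [13] is
$$Q(B,C)=-n\log\det C+\operatorname{tr}\{(Y-XB)C(Y-XB)^T\}+\pi_1(B)+\pi_2(C),$$
$$\pi_1(B)=\lambda_1\sum_{j,k}w_{jk}|\beta_{jk}|,\qquad \pi_2(C)=\lambda_2\sum_{k\ne l}v_{kl}|c_{kl}|.$$
The weights $w_{jk}$ and $v_{kl}=v_{lk}$ lie in $[0,\infty]$ and may depend on the data in any way. An infinite weight forces the entry to be zero. We denote by $(\hat B,\hat C)$ any measurable choice of global minimizer over all $B$ and all $C\succ0$.

### 2.2. The Standardized Error and the Oracle Estimator

Put $\epsilon=\sqrt{2/n}$ and $Z=e\Sigma^{-1/2}$. Define $t(B,C)=(\mu,V)$ by
$$\mu=X(B-B^*)\Sigma^{-1/2},\qquad K=\Sigma^{1/2}C\Sigma^{1/2}=I+\epsilon V.$$
Up to a constant, $Q=2\ell+\pi_1+\pi_2$, where
$$\ell(t)=-\tfrac n2\log\det K+\tfrac12\operatorname{tr}\{(Z-\mu)K(Z-\mu)^T\}.$$
Let $\hat T=t(\hat B,\hat C)$, and set $\hat T=0$ if no global minimizer exists.

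Parameters with the true supports are mapped into $\mathcal T=\mathcal M\times\mathcal L$, where
$$\mathcal M=\{XU\Sigma^{-1/2}:\operatorname{supp}U\subset\mathcal A\},\qquad \mathcal L=\{\Sigma^{1/2}U\Sigma^{1/2}:U=U^T,\ \operatorname{supp}U\subset\mathcal C\}.$$
The form $\|t\|^2$ is the Fisher information. Hence the oracle distribution is the standard Gaussian law $\gamma_{\mathcal T}$ on $\mathcal T$. In fixed dimension this gives the limits in [13], once a missing factor $1/2$ is restored to the term $\operatorname{tr}(U\Sigma U\Sigma)$ there.

We call a sequence $T_n$ *asymptotically normal in all directions* if
$$\sup_{h\in\mathcal T,\ \|h\|=1}\ \sup_x\big|P(\langle h,T_n\rangle\le x)-\Phi(x)\big|\to0.$$
The *oracle estimator* $T^\circ$ is a minimizer of $\ell$ over $\{t\in\mathcal T:\|t\|\le3\eta_0\sqrt n\}$, where $\eta_0>0$ is a sufficiently small absolute constant.

## 3. Asymptotic Properties

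We use the following conditions. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the small positive constants $c$, depend only on $\kappa$ unless stated otherwise.

- **(A1)** The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, and $\|x^j\|^2\le\kappa n$ for all $j$. For each $k$, the Gram matrix of the $s_k$ predictors of response $k$ has eigenvalues at least $n/\kappa$.
- **(A2)** $\lambda_1^2\sum_{\mathcal A}w_{jk}^2+\lambda_2^2\sum_{\mathcal C,\,k\neq l}v_{kl}^2=o_p(n)$ and $\pi_1(B^*)=o_p(n)$.
- **(A3)** $\lambda_1\min_{\mathcal A^c}w_{jk}/\sqrt{n\log(2pm)}\to_p\infty$ and $\lambda_2\min_{\mathcal C^c}v_{kl}/\sqrt{n\log(2m)+\Delta}\to_p\infty$.
- **(A4)** The number $\hat p$ of predictors with at least one finite weight satisfies $\hat p\log(3p/\hat p)=o_p(n)$.

Condition (A4) holds whenever $p=o(n)$, and it allows $p\gg n$ after prescreening. Some such condition is needed, since $Q$ is unbounded below when $X$ has rank $n$ and all weights are finite. No incoherence condition is imposed.

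The assumptions of Theorem 3 in [13] imply (A1)–(A4). There the dimensions are fixed, $w_{jk}=|\tilde\beta_{jk}|^{-\gamma}$ and $v_{kl}=|\tilde c_{kl}|^{-1}$ for $\sqrt n$-consistent pilot estimators, $\lambda_1,\lambda_2=o(\sqrt n)$, $\lambda_1n^{(\gamma-1)/2}\to\infty$ and $\lambda_2\to\infty$.

In growing dimension, let $q\le n$, and let $\theta_n\le1$ be a lower bound on the magnitudes of the nonzero parameters. Suppose the pilot entries are uniformly $O_p(r_n)$ off the supports. Suppose also that on the supports they all have at least half the true magnitude, with probability tending to one. Put $\tau_n=\sqrt{n\log(2pm)+\Delta}$. Direct substitution verifies (A2) and (A3) in two cases.

- Both sets of weights are inverse powers of the pilot with exponent $\gamma\ge1$, and $\tau_nr_n^\gamma\ll\lambda_1,\lambda_2\ll\theta_n^\gamma\sqrt{n/q}$.
- The weights are one-step SCAD weights [27], equal to one for pilot magnitudes below $\vartheta_n$ and to zero above $3.7\vartheta_n$. Here $r_n\ll\vartheta_n\ll\theta_n$ and $\lambda_1,\lambda_2\gg\tau_n$.

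In the second case, all weights on $\mathcal A$ and $\mathcal C$ are zero with probability tending to one. We then say that the weights *vanish on the supports*.

### 3.1. Properties of the oracle estimator

From now on, $\sum_a$ and $\sum_A$ run over orthonormal bases of $\mathcal M$ and $\mathcal L$. Define
$$H_1=\sum_aa^Ta,\qquad H_2=\sum_AA^2,\qquad \bar b_n=\Big(0,\ \frac{P_{\mathcal L}(H_1+2H_2)}{\sqrt{2n}}\Big).$$
We first compute the size of $\bar b_n$ and then show that it is the leading bias.

**Lemma 1** (Size of the bias). *Under (A1), $\|H_1\|^2+\|H_2\|^2\lesssim\Delta$ and $\|\bar b_n\|\asymp\sqrt{\Delta/n}$.*

**Lemma 2** (Normality after a shift). *Assume (A1) and $q=o(n)$. There are deterministic $b_n\in\{0\}\times\mathcal L$ with $\|b_n-\bar b_n\|=o(\sqrt{\Delta/n})$ such that $T^\circ-b_n$ is asymptotically normal in all directions.*

**Theorem 1** (Exact order in total variation). *Assume (A1). If $\Delta\le cn$ for a sufficiently small $c$, then $d_{TV}(T^\circ,\gamma_{\mathcal T})\asymp\sqrt{\Delta/n}$.*

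Thus the distance of the whole vector from its Gaussian limit has the same order as the bias in the worst single direction.

### 3.2. Properties of the global DML solution

The next lemma excludes distant minimizers, including those with nearly singular $C$. Write $\phi(K)=\operatorname{tr}K-m-\log\det K$.

**Lemma 3** (Global growth). *Assume (A1)–(A4) and $q=o(n)$. With probability tending to one, uniformly over all $B$ and all $C\succ0$,*
$$Q(B,C)-Q(B^*,C^*)\ge\tfrac n2\phi(K)+\tfrac14\|\mu K^{1/2}\|^2-o_p(n).$$

**Theorem 2** (The global minimizer). *Assume (A1)–(A4) and $q=o(n)$.*

1. *(Uniqueness) With probability tending to one, $Q$ has exactly one global minimizer.*
2. *(Selection consistency) With probability tending to one, $\hat B$ vanishes off $\mathcal A$ and $\hat C$ vanishes off $\mathcal C$. The largest entrywise error is $O_p(\sqrt{\log(2q)/n}+\sqrt\Delta/n)$.*
3. *(Oracle equivalence) $\|\hat T-T^\circ\|\to_p0$. If the weights vanish on the supports, then $P(\hat T=T^\circ)\to1$.*
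4. *(Asymptotic normality) $\hat T-b_n$ is asymptotically normal in all directions.*

The first block of $b_n$ is zero. Hence every linear functional of $\hat B$ has its oracle distribution throughout the range $q=o(n)$.

### 3.3. The exact threshold for the oracle properties

We first show that the oracle properties cannot hold outside the range of Theorem 2.

**Lemma 4** (Necessity of $q=o(n)$). *Assume (A1) and (A2). If $\hat T$ is asymptotically normal in all directions, then $q=o(n)$.*

Our main theorem therefore needs no prior restriction on $m$ or $q$.

**Theorem 3** (Exact threshold). *Under (A1)–(A4), the following are equivalent.*

1. *$\sum_{k=1}^m(s_k+d_k)^2=o(n)$.*
2. *$\hat T$ is asymptotically normal in all directions.*
3. *On an enlarged probability space there are $G_n\sim\gamma_{\mathcal T}$ with $\|\hat T-G_n\|\to_p0$.*

*If the weights vanish on the supports, these are also equivalent to*

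4. *$d_{TV}(\hat T,\gamma_{\mathcal T})\to0$.*

*When they hold, so do the uniqueness and selection consistency of Theorem 2.*

The equivalence holds for each sequence of models satisfying the conditions, and is not only a worst-case statement. In fixed dimension $\Delta$ is constant, and we recover Theorem 3 of [13] for the global minimizer.

## 4. Computational Algorithm

Lee and Liu [13] minimize $Q$ over the two blocks in turn. From a rough starting value, this scheme converges to the global minimizer.

**Algorithm 1: Alternating Minimization for the DML Method**

**Step 1** (Initial value). Choose $B^{(0)}$ and set $i=0$.

**Step 2** (Update of $C$). Let $C^{(i)}$ minimize $Q(B^{(i)},\cdot)$. This is a weighted graphical LASSO problem.

**Step 3** (Update of $B$). Let $B^{(i+1)}$ minimize $Q(\cdot,C^{(i)})$. This is a weighted LASSO problem.

**Step 4** (Iteration). Increase $i$ by one and return to Step 2.

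**Proposition 1.** *Assume the conditions of Theorem 2, and suppose $\|X(B^{(0)}-B^*)\|^2+\pi_1(B^{(0)})=o_p(n)$. With probability tending to one, all iterates exist and $\|t(B^{(i)},C^{(i)})-\hat T\|\le9^{-i}\sqrt n$ for all $i$.*

## 5. Examples

The following thresholds are direct consequences of Theorem 3.

| Model | Oracle properties hold if and only if |
|---|---|
| $s_k=s$ and $d_k=d$ for all $k$ | $m(s+d)^2=o(n)$ |
| No zeros in $B^*$ or $C^*$ | $m(p+m)^2=o(n)$ |
| Path graph, bounded $s_k$ | $m=o(n)$ |
| Star graph, bounded $s_k$ | $m=o(\sqrt n)$ |

The path and the star have the same number of edges. No condition on the number of parameters alone can therefore be sharp for both.

The failure at the threshold is explicit. Suppose $q=o(n)$ and $\Delta=O(n)$. Taking $h=(0,I/\sqrt m)$ in Theorem 2 and using $\operatorname{tr}(H_1+2H_2)=q+m$ gives
$$\sqrt{\frac n{2m}}\,\{\operatorname{tr}(\Sigma\hat C)-m\}-\frac{q+m}{\sqrt{2nm}}\to_dN(0,1).$$

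## 6. Discussion

We have determined when the global DML solution has the oracle properties. For $q=o(n)$, the only obstruction is a bias in $\hat C$ of standardized size $\sqrt{\Delta/n}$.

The proofs use Gaussian errors and bounded eigenvalues. As in fixed dimension, data-driven weights satisfying (A2) and (A3) require signals that are not too small. The necessity statement concerns the DML estimator and all linear functionals together. Particular entries may remain asymptotically normal beyond the threshold, and other estimators may do better.

## Appendix

We use four standard facts about standard Gaussian vectors [2, 6, 10].

- **(F1)** An $i\times j$ Gaussian matrix has operator norm above $\sqrt i+\sqrt j+u$ with probability at most $e^{-u^2/2}$.
- **(F2)** A vector-valued polynomial $f$ of degree at most two satisfies $E\|f\|^4\lesssim(E\|f\|^2)^2$.
- **(F3)** $\operatorname{Var}f\le E\|\nabla f\|^2$.
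- **(F4)** If $f$ is $L$-Lipschitz on a set $\mathcal G$ and $P(\mathcal G,\,f\le x)\ge1/4$, then $P(\mathcal G,\,f>x+L(1+u))\le e^{-u^2/2}$. This is Gaussian isoperimetry applied to $\mathcal G\cap\{f\le x\}$.

## Appendix A. Proof of Lemma 1

If $(\mu,V)\sim\gamma_{\mathcal T}$, then $y^TH_1y=E\|\mu y\|^2$ and $y^TH_2y=E\|Vy\|^2$. Write $\mu=G\Sigma^{-1/2}$ and $V=\Sigma^{1/2}U\Sigma^{1/2}$. By (A1), the covariance operators of $G$ and $U$ are within constant factors of the identity on their respective subspaces.

With identity covariance we would have $EG^TG=\operatorname{diag}(s_k)$ and $EU^2=\operatorname{diag}((d_k+1)/2)$. Second moments are monotone in the covariance. Therefore, in the positive semidefinite order,
$$H_1\asymp\Sigma^{-1/2}\operatorname{diag}(s_k)\Sigma^{-1/2},\qquad H_2\asymp\Sigma^{1/2}\operatorname{diag}(d_k)\Sigma^{1/2}.$$
This gives the upper bounds.

The matrix $A_*=\Sigma^{1/2}\operatorname{diag}(s_k+d_k)\Sigma^{1/2}$ is positive definite, lies in $\mathcal L$, and has norm $O(\sqrt\Delta)$. Moreover,
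$$\langle H_1+2H_2,A_*\rangle\gtrsim\sum_ks_k(s_k+d_k)+\sum_{k,l}d_k(s_l+d_l)\Sigma_{kl}^2\gtrsim\Delta.$$
Hence $\|P_{\mathcal L}(H_1+2H_2)\|\gtrsim\sqrt\Delta$. ∎

## Appendix B. Proof of Lemma 2

Sections B.1 and B.2 assume only (A1) and $q\le n$.

### B.1. A fixed point equation

Let $r\le|\mathcal A|$ be the dimension of the span of all relevant predictors. Rotating the rows of the data does not change $Q$, so we may assume that this is the span of the first $r$ coordinate vectors. Let $Z_0$ be $Z$ with all other rows set to zero. Put
$$\mu_0=P_{\mathcal M}Z=P_{\mathcal M}Z_0,\qquad V_0=-\tfrac\epsilon2P_{\mathcal L}(Z^TZ-nI),\qquad t_0=(\mu_0,V_0).$$
The unrestricted gradient of $\ell$ is
$$g(t)=\Big(-(Z-\mu)K,\ \tfrac\epsilon2\{(Z-\mu)^T(Z-\mu)-nK^{-1}\}\Big).\tag{B.1}$$
Since $K^{-1}=I-\epsilon V+\epsilon^2V^2K^{-1}$, for $t\in\mathcal T$ we have $P_{\mathcal T}g(t)=t-t_0-N(t)$, where
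$$N(t)=\epsilon\Big(P_{\mathcal M}\{(Z_0-\mu)V\},\ P_{\mathcal L}\{Z_0^T\mu-\tfrac12\mu^T\mu+V^2K^{-1}\}\Big).\tag{B.2}$$

For $\eta\le\eta_0$, let $\mathcal D_\eta$ be the set of pairs $(Z_0,V_0)$ for which $\|Z_0\|_{op}$, $\|\mu_0\|$ and $\|V_0\|$ are at most $\eta\sqrt n$. On this set and for $\|t\|\le3\eta\sqrt n$, the map $N$ is $O(\eta)$-Lipschitz in $(t,Z_0)$, and $N(0)=0$. We take $\eta_0$ so small that this Lipschitz constant is at most $1/4$.

Then $\ell$ is $3/4$-strongly convex on the ball defining $T^\circ$. Also, $t\mapsto t_0+N(t)$ is a contraction of the ball of radius $3\eta\sqrt n$ into itself. Its fixed point is therefore $T^\circ$.

The remainder $\rho=T^\circ-t_0$ solves $\rho=N(t_0+\rho)$. It is thus an $O(\eta)$-Lipschitz function of $(Z_0,V_0)\in\mathcal D_\eta$, with $\|\rho\|\lesssim\eta^2\sqrt n$ and $\|\rho-N(t_0)\|\lesssim\eta\|N(t_0)\|$. Let $N_2$ be $N(t_0)$ with $K^{-1}$ replaced by $I$, and put $\Omega=\|N_2\|+\epsilon\|V_0^2\|$. On $\mathcal D_\eta$,
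$$\|\rho-N_2\|\lesssim\eta\,\Omega,\qquad\|\rho\|\lesssim\Omega.\tag{B.3}$$
As in Kakwani's symmetry argument [11], replacing $Z$ by $-Z$ changes the sign of the first blocks of $T^\circ$, $\rho$ and $N_2$. It leaves their second blocks unchanged.

Let $\mathcal G_\eta=\{Z:(Z_0,V_0)\in\mathcal D_\eta,\ \|Z\|_{op}\le3\sqrt n\}$. On this symmetric set, $Z\mapsto(Z_0,V_0)$ is $O(1)$-Lipschitz. By (F1) and Markov's inequality,
$$P(\mathcal G_\eta^c)\lesssim q/(\eta^2n).\tag{B.4}$$

### B.2. Moment bounds

We show that
$$EN_2=\bar b_n,\qquad E\Omega^2\lesssim\Delta/n.\tag{B.5}$$
Let $z_i$ be the rows of $Z$. Then $V_0=n^{-1/2}\sum_iS_i$ with $S_i=-2^{-1/2}P_{\mathcal L}(z_iz_i^T-I)$. The $S_i$ are independent and centered, with identity covariance on $\mathcal L$. By (F2), $E\|S_i\|^4\lesssim q^2$.

First, $EV_0^2=H_2$. Expanding the fourth power and using $|\operatorname{tr}\{(S_iS_j)^2\}|\le\operatorname{tr}(S_i^2S_j^2)$ gives
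$$E\|V_0^2\|^2\le3\|H_2\|^2+O(q^2/n)\lesssim\Delta.$$

Second, let $A$ be any symmetric matrix. The operator $Z\mapsto(P_{\mathcal M}Z)A$ has trace $\langle A,H_1\rangle$ and squared Hilbert–Schmidt norm $\sum_a\|aA\|^2=\operatorname{tr}(AH_1A)$. The formulas for Gaussian quadratic forms then show that
$$\langle A,Z_0^T\mu_0-\tfrac12\mu_0^T\mu_0\rangle\ \text{ has mean }\tfrac12\langle A,H_1\rangle\text{ and variance }O(\operatorname{tr}(AH_1A)).\tag{B.6}$$
Summed over a basis of $\mathcal L$, the second moments are $O(\|H_1\|^2+\operatorname{tr}(H_1H_2))=O(\Delta)$.

Third, define $J:\mathcal L\to\mathcal M$ by $JA=P_{\mathcal M}\{(Z_0-\mu_0)A\}$. The first block of $N_2$ is $\epsilon JV_0$, which has mean zero by symmetry. Since $Z_0-\mu_0$ is an orthogonal projection of $Z$,
$$E\|J\|_{HS}^2\le\sum_{a,A}\|aA\|^2=\operatorname{tr}(H_1H_2)\lesssim\Delta.$$
Write $J=\sum_{i\le r}J_i$ with $J_i$ linear in $z_i$. Among the terms with $i\neq j$, the term $J_iS_j$ is uncorrelated with all others except $J_jS_i$. The terms $J_iS_i$ are independent and odd, hence centered. By (F2),
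$$E\|JV_0\|^2\lesssim E\|J\|_{HS}^2+\frac1n\sum_iE\big(\|J_i\|_{HS}^2\|S_i\|^2\big)\lesssim\Big(1+\frac qn\Big)\Delta.$$
The three estimates prove (B.5). They remain valid if the $S_i$ with $i>r$ are replaced by independent standard Gaussian elements of $\mathcal L$.

### B.3. Asymptotic normality

Let $h\in\mathcal T$ be a unit vector. After diagonalizing its second block, we can write $\langle h,t_0\rangle=\sum_i\{\alpha_i\xi_i-\omega_i(\xi_i^2-1)\}$. Here the $\xi_i$ are independent $N(0,1)$, $|\omega_i|\le\epsilon/2$, and $\sum_i(\alpha_i^2+2\omega_i^2)=1$. One summand has log characteristic function
$$\mathrm i\theta\omega-\tfrac12\log(1+2\mathrm i\theta\omega)-\frac{\theta^2\alpha^2}{2(1+2\mathrm i\theta\omega)}.$$
Thus, uniformly in $h$ and for $|\theta|\le c\sqrt n$,
$$\log Ee^{\mathrm i\theta\langle h,t_0\rangle}=-\theta^2/2+O(|\theta|^3/\sqrt n).\tag{B.7}$$

We treat the remainder by concentration, as in [12]. Take $\eta=(q/n)^{1/4}$ and $\mathcal G=\mathcal G_\eta$, so that $\eta\to0$ and $P(\mathcal G)\to1$. Set $b_n=E(\rho\mid\mathcal G)$. Its first block is zero by symmetry. By (B.3), (B.5) and the Cauchy–Schwarz inequality, $\|b_n-\bar b_n\|=o(\sqrt{\Delta/n})$.

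The function $\langle h,\rho\rangle$ is $O(\eta)$-Lipschitz on $\mathcal G$. Applying (F4) on both sides of its conditional median gives $E(|\langle h,\rho-b_n\rangle|\mid\mathcal G)\lesssim\eta$. Together with (B.7), this proves the lemma. ∎

## Appendix C. Proof of Theorem 1

Put $\delta=\sqrt{\Delta/n}$.

### C.1. The linear term

Let $W$ be an $m\times m$ Wishart matrix with identity scale and $\nu\ge20m$ degrees of freedom. Let $F=(2\nu)^{-1/2}P_{\mathcal L}(W-\nu I)$. We need the auxiliary bound
$$d_{TV}(F,\gamma_{\mathcal L})\lesssim\|H_2\|/\sqrt\nu.\tag{C.1}$$
Finer thresholds for projections onto sets of off-diagonal entries are given in [3]. Our subspace is not of that form, so we give a direct proof. Pairing the Stein kernel of one summand with the score of another adapts an idea from [16].

Let $f$ be smooth and compactly supported with $|f|\le1$. The Ornstein–Uhlenbeck solution of Stein's equation gives a vector field $u=\sum_Au_AA$ with bounded derivatives, $\|u\|\le2$, and
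$$\operatorname{div}u(x)-\langle x,u(x)\rangle=f(x)-\gamma_{\mathcal L}(f).$$
Split $W=W_1+W_2$ into independent Wishart matrices with $\nu_i\ge\lfloor\nu/2\rfloor$ degrees of freedom. Write $W=G^TG$ with $G$ standard Gaussian. Integration by parts along the vector fields $G\mapsto GA$ gives
$$E\{\langle F,u(F)\rangle-\operatorname{div}u(F)\}=\frac1{2\nu}\sum_{i=1}^2\sum_AE\,Du_A(F)[U_{iA}],$$
where $U_{iA}=P_{\mathcal L}(AW_i+W_iA-2\nu_iA)$. These matrices satisfy
$$\sum_AE\|U_{iA}\|^2=2\nu_i\sum_{A,A'}\|AA'+A'A\|^2\le8\nu\|H_2\|^2.$$

Put $k=\nu_2-m\ge9$. The density of $W_2$, extended by zero, is continuously differentiable. Its negative score is $\Lambda=\{I-(k-1)W_2^{-1}\}/2$. The first two inverse Wishart moments [21] give, for fixed symmetric $U$,
$$E\langle U,\Lambda\rangle^2=\frac{(\operatorname{tr}U)^2+(k-1)\|U\|^2}{2k(k-3)}\lesssim\frac{\|U\|^2}\nu.$$
Integrate by parts in $W_2$, conditionally on $W_1$. The term with $i=1$ becomes $(2\nu)^{-1/2}E\sum_Au_A(F)\langle U_{1A},\Lambda\rangle$. By the Cauchy–Schwarz inequality, this is $O(\|H_2\|/\sqrt\nu)$. The term with $i=2$ is treated in the same way, and (C.1) follows.

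### C.2. The second block

Fix $\eta=\eta_0/3$, and write $T^\circ=(\mu^\circ,V^\circ)$ and $\rho=(\rho_1,\rho_2)$. Let $\chi:\mathcal L\to[0,1]$ be $2/(\eta\sqrt n)$-Lipschitz, equal to one for $\|x\|\le\eta\sqrt n/2$ and to zero for $\|x\|\ge\eta\sqrt n$. Set $f(x)=\chi(x)\rho_2(Z_0,x)$ when $(Z_0,x)\in\mathcal D_\eta$, and $f(x)=0$ otherwise.

For each $Z_0$, the map $f$ is $O(\eta)$-Lipschitz, hence $1/2$-Lipschitz for small $\eta_0$. By (B.4), $V^\circ=V_0+f(V_0)$ outside an event of probability $O(\delta^2)$.

Obtain $V_0'$ from $V_0$ by replacing the $S_i$ with $i>r$ by independent standard Gaussians. Applying (C.1) with $\nu=n-r$ and with $\nu=n$ gives
$$d_{TV}\big((Z_0,V_0),(Z_0,V_0')\big)+d_{TV}(V_0,\gamma_{\mathcal L})\lesssim\delta.\tag{C.2}$$
Given $Z_0$, the vector $V_0'$ is Gaussian with covariance $\sigma^2I$, where $\sigma^2=1-r/n\ge1/2$. The map $x\mapsto x+f(x)$ is a bi-Lipschitz bijection. We change variables and integrate by parts. The conditional Kullback–Leibler divergence of $V_0'+f(V_0')$ from $V_0'$ is then
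$$E\Big\{\frac{\|f\|^2}{2\sigma^2}+\operatorname{tr}Df-\log\det(I+Df)\,\Big|\,Z_0\Big\}\le E\big(\|f\|^2+\|Df\|_{HS}^2\mid Z_0\big).\tag{C.3}$$

Differentiating $\rho=N(t_0+\rho)$ gives $\|\partial_{V_0}\rho\|_{HS}\le2\|\partial_VN(T^\circ)\|_{HS}$. The derivative of $V^2K^{-1}$ in the direction $A$ has norm $O(\|VA\|)$. Also, $\sum_A\|UA\|^2=\operatorname{tr}(UH_2U^T)$ for every $U$, and $\|H_2\|_{op}\le q\le n$. Hence, on $\mathcal D_\eta$,
$$\|\partial_{V_0}\rho\|_{HS}^2\lesssim n^{-1}\big\{\|J\|_{HS}^2+\operatorname{tr}(V_0H_2V_0)\big\}+\|\rho\|^2.$$
The derivative of $\chi$ adds $O(\|\rho\|^2)$ to $\|Df\|_{HS}^2$. By (B.3) and Section B.2 applied to $V_0'$, the expectation of (C.3) is $O(\delta^2)$. Pinsker's inequality and (C.2) now give $d_{TV}(V^\circ,\gamma_{\mathcal L})\lesssim\delta$.

### C.3. The joint distribution

We use an independence argument familiar from feasible generalized least squares [18]. The matrix $Z^\perp=Z-\mu_0$ is independent of $\mu_0$, and $\ell(t;Z)=\ell(t-(\mu_0,0);Z^\perp)$.

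Suppose $(Z_0,V_0)\in\mathcal D_\eta$. The corresponding pair for $Z^\perp$ is
$$\big(Z_0-\mu_0,\ V_0+\epsilon P_{\mathcal L}(Z_0^T\mu_0-\tfrac12\mu_0^T\mu_0)\big)\in\mathcal D_{2\eta}.$$
Therefore $T^\circ(Z^\perp)+(\mu_0,0)$ is a stationary point of $\ell(\cdot\,;Z)$ on $\mathcal T$, with norm at most $7\eta\sqrt n<3\eta_0\sqrt n$. By strong convexity it equals $T^\circ(Z)$.

So, outside an event of probability $O(\delta^2)$, the pair $(\rho_1,V^\circ)$ agrees with a function of $Z^\perp$. Shifting a standard Gaussian vector by $x$ changes its law by at most $\min(1,\|x\|)$ in total variation. Conditioning on $Z^\perp$ gives
$$d_{TV}(T^\circ,\gamma_{\mathcal T})\le O(\delta^2)+E(\|\rho_1\|1_{\mathcal D_\eta})+d_{TV}(V^\circ,\gamma_{\mathcal L})\lesssim\delta.$$

### C.4. The lower bound

Let $h=\bar b_n/\|\bar b_n\|$, $\xi=\langle h,t_0\rangle$ and $\zeta=\langle h,\rho\rangle1_{\mathcal G_\eta}$. Choose $\eta$ to be a small constant, and then let $\delta$ be small. Lemma 1 and (B.3)–(B.5) give $E\zeta\ge c\delta$ and $E\zeta^2\lesssim\delta^2$.

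Put $\psi(x)=R\sin(x/R)$ with $R\ge1$. By (B.7), $|E\psi(\xi)|\lesssim R^{-2}n^{-1/2}\le R^{-2}\delta$. Since $E\xi^4\lesssim1$, we also have $E|\{1-\psi'(\xi)\}\zeta|\lesssim R^{-2}\delta$. Taylor's formula and (B.4) yield
$$E\psi(\langle h,T^\circ\rangle)\ge c\delta-O(R^{-2}\delta)-O(R\delta^2).$$
This is at least $c\delta/2$ for a large constant $R$ and small $\delta$. The corresponding Gaussian expectation is zero, and $|\psi|\le R$. Hence $d_{TV}(T^\circ,\gamma_{\mathcal T})\gtrsim\delta$. ∎

## Appendix D. Proof of Lemma 3

Put $\Xi=e^Te-n\Sigma$. Then $Q(B,C)-Q(B^*,C^*)=n\phi(K)+R_1+R_2$, where
$$R_1=\|\mu K^{1/2}\|^2-2\langle ZK,\mu\rangle+\pi_1(B)-\pi_1(B^*),$$
$$R_2=\langle C-C^*,\Xi\rangle+\pi_2(C)-\pi_2(C^*).$$

Bernstein's inequality gives $\max_{k,l}|\Xi_{kl}|=O_p(\sqrt{n\log(2m)})$. By (A3), the entries off $\mathcal C$ make a nonnegative contribution to $R_2$ with probability tending to one. Also $\|\Xi_{\mathcal C}\|=O_p(\sqrt{nq})$, and $\|C-C^*\|\lesssim\|K-I\|\lesssim1+\phi(K)$. With (A2), this gives $R_2\ge-o_p(n)\{1+\phi(K)\}$.

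The term $R_1$ is harder, because small eigenvalues of $K$ allow $\mu$ to be very large. We handle it by discretizing those eigenvalues and their eigenvectors.

### D.1. A net of matrices

We construct deterministic sets $\mathcal K_0,\mathcal K_1,\dots$ of matrices $0\prec K'\preceq I$, with $|\mathcal K_j|\le16^{mj}$, that have the following property. For every $K\succ0$ there are $j\lesssim\phi(K)$ and $K'\in\mathcal K_j$ with
$$K'\preceq12K,\qquad\|(K-K')K^{-1/2}\|^2\lesssim\phi(K).\tag{D.1}$$

Set $\mathcal K_0=\{I\}$. For positive integers $l_1,\dots,l_b$ with sum $j$, put
$$D=\operatorname{diag}(2^{l_i}),\qquad\mathcal S=\{UD:U\in\mathbb R^{m\times b},\ \|U\|_{op}\le1\}.$$
Choose a maximal 1-separated subset of $\mathcal S$ in operator norm. The balls of radius $1/2$ around its points are disjoint and lie in $2\mathcal S$. Comparing volumes, it has at most $4^{mb}2^{mj}\le8^{mj}$ points. For each such point $G'$, put $(I+G'G'^T)^{-1}$ in $\mathcal K_j$. There are $2^{j-1}$ sequences with sum $j$, so $|\mathcal K_j|\le16^{mj}$.

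Given $K$, let $k_1,\dots,k_b$ be its eigenvalues below $1/4$, with orthonormal eigenvectors $y_i$. Define $l_i$ by $4^{-l_i-1}\le k_i<4^{-l_i}$. Then $b\le j=\sum_il_i\lesssim\phi(K)$. Let $G$ have columns $2^{l_i}y_i$, choose a net point $G'$ with $\|G-G'\|_{op}\le1$, and let $K'$ be the corresponding matrix. If $b=0$, take $K'=I$. The first claim in (D.1) follows from
$$K^{-1}\preceq4(I+GG^T)\preceq12(I+G'G'^T).$$

For the second claim, sum $\|(K-K')y\|^2/k$ over all eigenpairs $(k,y)$ of $K$. If $k<1/4$, the term is at most $25$, because $K'^2\preceq K'\preceq12K$. If $k\ge1/4$, it is at most $2(k-1)^2/k+8\|(I-K')y\|^2$. In that range $(k-1)^2/k\lesssim k-1-\log k$. Finally, $\|I-K'\|^2\le b$. This proves (D.1).

### D.2. A bound on the net

Let $\tau$ be a large constant multiple of $\sqrt{n\log(2pm)}$. For fixed $0\prec K'\preceq I$, define
$$\Gamma(K')=\sup_B\Big\{2\langle ZK',\mu\rangle-\tfrac1{24}\|\mu K'^{1/2}\|^2-\tau\sum_{\mathcal A^c}|\beta_{jk}|\Big\}.$$
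Maximizing over positive multiples of $B-B^*$ shows that
$$\sqrt{\Gamma(K')/24}=\sup_{B:\,\mu\neq0}\frac{\big(\langle ZK',\mu\rangle-\frac\tau2\sum_{\mathcal A^c}|\beta_{jk}|\big)_+}{\|\mu K'^{1/2}\|}.$$
This is a 1-Lipschitz function of $Z$.

Let $Z'=ZK'^{1/2}$, and let $\Pi$ be the projection onto $\mathcal MK'^{1/2}$. With $E_{jk}$ denoting the matrix units,
$$\langle ZK',\mu\rangle=\langle\Pi Z',\mu K'^{1/2}\rangle+\sum_{\mathcal A^c}\beta_{jk}\big\langle(I-\Pi)Z',XE_{jk}\Sigma^{-1/2}K'^{1/2}\big\rangle.$$
The inner products in the sum are centered Gaussian with variance at most $\kappa^2n$. With probability at least $3/4$, all of them are at most $\tau/2$ in absolute value. Also $P(\|\Pi Z'\|\le2\sqrt q)\ge3/4$. Thus $\sqrt{\Gamma(K')/24}\le2\sqrt q$ with probability at least $1/2$.

Apply (F4) with $u^2=2\log n+8mj$ to each $K'\in\mathcal K_j$. By a union bound, with probability $1-O(1/n)$,
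$$\Gamma(K')\lesssim q+\log n+mj\quad\text{for all }j\text{ and all }K'\in\mathcal K_j.\tag{D.2}$$

### D.3. Conclusion

Let $\hat P$ be the projection onto the span of the $\hat p$ predictors in (A4). There are at most $(3p/i)^i$ sets of $i$ predictors. Hence (F1) and a union bound give
$$\|\hat PZ\|_{op}^2=O_p\{\hat p\log(3p/\hat p)+m\}=o_p(n).\tag{D.3}$$
By (A2), the $\hat p$ predictors include all relevant ones with probability tending to one. Then $\mu=\hat P\mu$ whenever $\pi_1(B)<\infty$.

Choose $K'$ as in (D.1). We have
$$2\langle Z(K-K'),\mu\rangle\le\tfrac14\|\mu K^{1/2}\|^2+4\|\hat PZ\|_{op}^2\|(K-K')K^{-1/2}\|^2$$
and $\frac12\|\mu K^{1/2}\|^2\ge\frac1{24}\|\mu K'^{1/2}\|^2$. By (A3), $\pi_1(B)\ge\tau\sum_{\mathcal A^c}|\beta_{jk}|$ for all $B$, with probability tending to one. Therefore
$$R_1\ge\tfrac14\|\mu K^{1/2}\|^2-o_p(n)\phi(K)-\Gamma(K')-\pi_1(B^*).$$
By (D.2), (A2) and $m\le q=o(n)$, the last three terms are at least $-o_p(n)\{1+\phi(K)\}$ in total. Adding the bound for $R_2$ proves the lemma. ∎

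## Appendix E. Proof of Theorem 2

We construct a primal–dual witness, as in [14], and use Lemma 3 to show that it is globally optimal. Let $\mathcal G$ be as in Section B.3. Statements about random objects hold with probability tending to one.

### E.1. The restricted solution

Let $T^\dagger=t(B^\dagger,C^\dagger)$ minimize $Q$ over the ball in $\mathcal T$ that defines $T^\circ$. By (A1) and (A2), $\pi_1+\pi_2$ is Lipschitz in $t\in\mathcal T$ with a constant $L_n=o_p(1)$. Strong convexity gives $\frac34\|T^\dagger-T^\circ\|^2\le L_n\|T^\dagger-T^\circ\|$, so
$$\|T^\dagger-T^\circ\|\le\tfrac43L_n.\tag{E.1}$$
In particular, $T^\dagger$ is interior to the ball. The subgradient conditions for $Q$ therefore hold at $(B^\dagger,C^\dagger)$ on $\mathcal A$ and $\mathcal C$.

### E.2. The gradient off the supports

The gradient $g=(g_1,g_2)$ in (B.1) is $O(1)$-Lipschitz in $(t,Z)$ for $\|t\|\le3\eta_0\sqrt n$ and $\|Z\|_{op}\le3\sqrt n$. So $Z\mapsto g(T^\circ)$ is $O(1)$-Lipschitz on $\mathcal G$.

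The block $g_1(T^\circ)$ is odd in $Z$. Hence (F4) applies to its linear functionals with $x=0$. For a symmetric $A$ with $\|A\|=1$, and $K_0=I+\epsilon V_0$,
$$\langle A,g_2(t_0)\rangle=\tfrac\epsilon2\langle A,Z^TZ-nI\rangle+\langle A,V_0\rangle-\epsilon\langle A,Z_0^T\mu_0-\tfrac12\mu_0^T\mu_0+V_0^2K_0^{-1}\rangle.$$
The first two terms are centered with variance at most one. By (B.3), (B.5) and (B.6),
$$E\big(|\langle A,g_2(T^\circ)\rangle|1_{\mathcal G}\big)\lesssim1+\sqrt{\Delta/n}.$$
So (F4) applies to these functionals with $x=O(1+\sqrt{\Delta/n})$.

A unit change in one entry of $B$, or in one symmetric pair of entries of $C$, moves $t$ by $O(\sqrt n)$. A union bound and (E.1) now give, at $(B^\dagger,C^\dagger)$,
$$\max_{j,k}\Big|\frac{\partial\ell}{\partial\beta_{jk}}\Big|=O_p\big(\sqrt{n\log(2pm)}\big),\qquad\max_{k,l}\Big|\frac{\partial\ell}{\partial c_{kl}}\Big|=O_p\big(\sqrt{n\log(2m)+\Delta}\big).$$
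By (A3), these derivatives are negligible compared with the penalty levels off the supports.

### E.3. Global optimality

Formula (B.2) remains valid when $\mathcal M$, $\mathcal L$ and $Z_0$ are replaced by $\{\mu:\mu=\hat P\mu\}$, all symmetric matrices, and $\hat PZ$. By (D.3), the gradient of $\ell$ in this larger space is the identity plus a $1/4$-Lipschitz map on
$$\mathcal R=\{t:\mu=\hat P\mu,\ \|t\|\le3\eta_0\sqrt n\}.$$
Combine this strong convexity with Sections E.1 and E.2. For every $(B,C)$ with $t=t(B,C)\in\mathcal R$,
$$Q(B,C)-Q(B^\dagger,C^\dagger)\ge\tfrac34\|t-T^\dagger\|^2+\tfrac{\lambda_1}2\sum_{\mathcal A^c}w_{jk}|\beta_{jk}|+\tfrac{\lambda_2}2\sum_{\mathcal C^c}v_{kl}|c_{kl}|.$$
By (A1), the right side vanishes only at $(B^\dagger,C^\dagger)$.

By Lemma 3, every point with $Q\le Q(B^*,C^*)+o_p(n)$ has $\phi(K)=o_p(1)$ and $\|\mu\|^2=o_p(n)$. Such a point lies in $\mathcal R$. Hence $(B^\dagger,C^\dagger)$ is the unique global minimizer.

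This proves part 1 and the first claim of part 2. Part 3 follows from (E.1), where $L_n=0$ if the weights on the supports are zero. Part 4 then follows from Lemma 2.

Finally, each of the $q$ entrywise errors on the supports equals $O(n^{-1/2})\langle h,\hat T\rangle$ for a deterministic unit vector $h$. On $\mathcal G$, the function $\langle h,T^\circ\rangle$ is $O(1)$-Lipschitz, with mean absolute value $O(1+\sqrt{\Delta/n})$. The rate in part 2 follows from (F4), a union bound and (E.1). ∎

## Appendix F. Proof of Lemma 4

Suppose that $q\ge\alpha n$ along a subsequence, with $0<\alpha\le1$. In this proof, constants may depend on $\alpha$. Let $Q_0=-n\log\det C^*+\|Z\|^2$ be the unpenalized criterion at the truth. We first find $(B',C')$ such that, with probability tending to one,
$$Q(B',C')\le Q_0-c\max(m,n).\tag{F.1}$$

*Case 1: $m<n$ and $|\mathcal A|\ge\alpha n/2$.* Take $C'=C^*$. Let $B'$ be supported on $\mathcal A$, with $\mu'$ equal to the projection of $Z$ onto a fixed subspace of $\mathcal M$ of dimension $\lceil\alpha n/2\rceil$. The unpenalized criterion decreases by a $\chi^2_{\lceil\alpha n/2\rceil}$ variable. By (A2), the penalties at $(B',C')$ are $o_p(n)$.

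*Case 2: all other cases.* If $m\ge n$, let $\mathcal F$ be the diagonal. Otherwise $|\mathcal C|\ge\alpha n/2$, and we let $\mathcal F\subset\mathcal C$ be symmetric with $\alpha n/2\le|\mathcal F|\le2n$.

Let $\Theta$ hold the signs of $\Xi=e^Te-n\Sigma$ on $\mathcal F$, with zeros elsewhere. Put $U=n^{-1/2}\sum_{\mathcal F}|\Xi_{kl}|$. Each $\Xi_{kl}$ has variance of order $n$, so (F2) and Hölder's inequality give $EU\gtrsim|\mathcal F|$. By (F3),
$$\operatorname{Var}U\lesssim n^{-1}E\|e\Theta\|^2\lesssim|\mathcal F|.$$
The last step uses $\|e\Theta\|=\|e\|$ when $m\ge n$, and (F1) when $m<n$. Hence $U\ge c|\mathcal F|$ with probability tending to one.

Take $B'=B^*$ and $C'=C^*-x\Theta/\sqrt n$ for a small constant $x>0$. Since $\|\Theta\|_{op}\le\sqrt{2n}$, we have $C'\succ0$. The unpenalized criterion changes by at most $\kappa^2x^2|\mathcal F|-xU$, which is at most $-cx|\mathcal F|/2$. By (A2), the penalties are $o_p(n+\sqrt{nm})$. This proves (F.1).

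Now suppose that $\hat T$ is asymptotically normal in all directions. Then $P(\hat T=0)\to0$, so a global minimizer exists with probability tending to one. Differentiating $x\mapsto Q(\hat B,x\hat C)$ at $x=1$ shows that the trace term and $\pi_2(\hat C)$ add up to $nm$. With $\hat K=\Sigma^{1/2}\hat C\Sigma^{1/2}$, it follows that
$$Q(\hat B,\hat C)\ge-n\log\det\hat C+nm\ge-n\log\det C^*-n\operatorname{tr}(\hat K-I)+nm.$$
The unit vector $h=(0,I/\sqrt m)$ lies in $\mathcal T$. Comparison with (F.1) gives
$$\langle h,\hat T\rangle=\frac{n\operatorname{tr}(\hat K-I)}{\sqrt{2nm}}\ge\frac{nm-\|Z\|^2}{\sqrt{2nm}}+\frac c{\sqrt2}.$$
The first term on the right tends to $N(0,1)$. So $\limsup P(\langle h,\hat T\rangle\le0)<1/2$ along the subsequence, a contradiction. ∎

## Appendix G. Proof of Theorem 3

Assume statement 1. Then $q\le\Delta=o(n)$, so Theorem 2 applies. By Theorem 1, we can couple $T^\circ$ with $G_n\sim\gamma_{\mathcal T}$ so that $P(T^\circ=G_n)\to1$. Part 3 of Theorem 2 gives statement 3. It also gives statement 4 when the weights vanish on the supports.

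Each of statements 3 and 4 implies statement 2.

Finally, assume statement 2. Lemma 4 gives $q=o(n)$. By Theorem 2, both $\hat T$ and $\hat T-b_n$ are then asymptotically normal in all directions. Taking $h=b_n/\|b_n\|$ shows that $\|b_n\|\to0$. By Lemmas 1 and 2, $\Delta=o(n)$. ∎

## Appendix H. Proof of Proposition 1

Write $t(B^{(i)},C^{(i)})=(\mu^{(i)},V^{(i)})$ and $\hat T=(\hat\mu,\hat V)$. Evaluate the expression defining $\Gamma(I)$ at $B=2B^*-B^{(0)}$. With (A3) and (D.2), this gives
$$-2\langle Z,\mu^{(0)}\rangle\le\Gamma(I)+\tfrac1{24}\|\mu^{(0)}\|^2+\pi_1(B^{(0)})=o_p(n).$$
Hence $Q(B^{(0)},C^*)\le Q(B^*,C^*)+o_p(n)$. By Section E.3, the sublevel set $\{Q\le Q(B^{(0)},C^*)\}$ is mapped into $\mathcal R$. This set is compact, because the penalty bounds $B$ off $\mathcal A$, and (A1) then bounds $B$ on $\mathcal A$. So all iterates exist and remain in it.

Compare the optimality conditions for $B^{(i+1)}$ and $\hat B$. Monotonicity of the subdifferential of $\pi_1$ gives
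$$\langle g_1(\mu^{(i+1)},V^{(i)})-g_1(\hat\mu,\hat V),\ \mu^{(i+1)}-\hat\mu\rangle\le0.$$
On $\mathcal R$, the gradient is the identity plus a $1/4$-Lipschitz map. It follows that $\|\mu^{(i+1)}-\hat\mu\|\le\frac13\|V^{(i)}-\hat V\|$. In the same way, $\|V^{(i)}-\hat V\|\le\frac13\|\mu^{(i)}-\hat\mu\|$. Since $\|\mu^{(0)}-\hat\mu\|=o_p(\sqrt n)$, the proposition follows. ∎
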